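# On the Churn of Making Stochastic Classifiers Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed classifiers get retrained, so a stochastic classifier may have to be made deterministic many times. Hashing with a fixed seed handles this well: in expectation, it changes no more predictions than the update itself requires. However, on $n$ equally likely instances it preserves rate metrics only to within about $1/\sqrt n$, although $O(\sqrt m/n)$ is achievable for $m$ metrics. We ask how much extra churn it costs to close this gap, and prove that the answer is a factor of $\sqrt m$, up to logarithms. There are metrics on which no method that amplifies churn by $o(\sqrt{m/\log n})$ can uniformly improve on hashing by any constant factor. Conversely, for any metrics, an amplification of $\tilde O(\sqrt m)$ suffices for error $\tilde O(\sqrt m/n)$, while giving every instance exactly its original chance of a positive prediction.

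## 1 Introduction

Training under fairness or other rate constraints often produces a stochastic classifier, while practitioners usually want to serve a deterministic one. Cotter, Narasimhan and Gupta [1] studied how well the second can mimic the first on aggregate *rate metrics*. They proved a lower bound governed by the largest point mass of the data, and an upper bound, for *hashing*, governed by the $\ell^2$ norm of the point masses. On $n$ equally likely instances, these are of order $1/n$ and $1/\sqrt n$.

If the population and the $m$ metrics are known, then this gap looks easy to close, since classical discrepancy theory supplies a deterministic classifier with error $O(\sqrt m/n)$ [2, 3]. One might wonder why anyone in that position should hash.

One reason is that the model will change. Suppose that a stochastic classifier allocates a benefit, and that one applicant's record is corrected. Under hashing, only that applicant's outcome can change. Under a more accurate method, the correction might reverse the outcomes of many unrelated people. Such *churn* [4] is a counterpart to the "orderliness" of [1]. Orderliness, which Wu et al. [5] pursued with locality-sensitive hashing, asks that similar *instances* be treated alike. We ask the same of similar *classifiers*.

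Two lines of work bear on this question. The first is correlated sampling on the hypersimplex, which preserves a single metric, the total number of positive predictions. There, the factor by which changes are amplified is called the *stretch*. It has been reduced from logarithmic [6, 7] to constant [8, 9], which might suggest that accuracy is nearly free. The second is dynamic vector balancing, where Gupta et al. [10] maintain discrepancy $O(\sqrt m)$ in $m$ dimensions with $O(m\log T)$ amortized sign changes per update, over $T$ updates. Their algorithm keeps state, so its output can depend on the history of updates.

We determine the price of accuracy for $m$ metrics, up to logarithmic factors. Section 2 sets up the problem. Our first contribution, in Section 2.2, is a lower bound: until the stretch reaches order $\sqrt{m/\log n}$, hashing cannot be improved upon in general. Our second, in Section 2.3, is that stretch $\tilde O(\sqrt m)$ buys nearly optimal accuracy, for any metrics and any distribution on $n$ instances. Section 3 describes the *staged rounding* method that achieves this, and Section 4 lists open questions.

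## 2 Derandomizers

Let $\mathcal X=[n]$ be the instance space, and $\mathcal D$ a distribution with full support on it. A stochastic classifier is a vector $f\in[0,1]^n$ of positive prediction probabilities, and a deterministic classifier is a vector $\hat f\in\{0,1\}^n$.

Following [1], the $k$th of our $m$ rate metrics has a loss $\ell_k:\{0,1\}^2\to\{0,1\}$, a nonempty subset $\mathcal X_k\subseteq \mathcal X$, and its own conditional label distribution. Its value is
$$E_k(f):=\mathbb E_{x,y}\left[f_x\,\ell_k(1,y)+(1-f_x)\,\ell_k(0,y)\mid x\in\mathcal X_k\right].$$
Consequently:
$$E_k(f)-E_k(g)=\sum_x c_k(x)(f_x-g_x),\qquad\text{where } |c_k(x)|\le \Pr\{x\mid\mathcal X_k\}.\tag{1}$$
We write $\nu_k:=\max_x\Pr\{x\mid \mathcal X_k\}$ for the largest point mass seen by this metric.

Define $\mathrm{churn}(f,g):=\mathbb E_{x\sim\mathcal D}|f_x-g_x|$. For deterministic classifiers this is their disagreement rate. For stochastic ones, it is the smallest disagreement rate under any coupling of their predictions.

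**Definition 1** (Stretch). *A* derandomizer *is a random map $f\mapsto\hat f$, whose seed is drawn once and used for every $f$. It is* unbiased *if $\mathbb E\hat f=f$ for all $f$. It has* stretch $C$ *if, for all $f$ and $g$:*
$$\mathbb E\,\mathrm{churn}(\hat f,\hat g)\le C\cdot\mathrm{churn}(f,g).$$

A derandomizer may know $\mathcal D$ and the metrics, and may use unlimited computation. It has no memory, so restoring an old model restores the old predictions.

### 2.1 Hashing

With one cluster per instance, and in the limit of many hash buckets, the hashing classifier of [1] is $\hat f_x=\mathbf 1\{U_x<f_x\}$ for pairwise independent uniform $U_x\in[0,1]$. It is unbiased and has stretch $1$, the least possible for an unbiased method. Its mean squared error on metric $k$ is $\sum_x c_k(x)^2f_x(1-f_x)$.

### 2.2 Lower Bound

Hashing never looks at the metrics. Our first result says that looking at them need not help, unless one accepts much more churn.

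**Theorem 1.** *Let $\mathcal D$ be uniform on $n\ge2$ instances. For every $m$ there are $m$ rate metrics, all with $\mathcal X_k=\mathcal X$, for which the following holds. Take any $\beta\in(0,1)$, and draw $f$ by independently setting each $f_x$ to $1/2$ with probability $\beta$, and to $0$ otherwise. Then every derandomizer of stretch $C$, unbiased or not, satisfies:*
$$\mathbb E\left[\frac1m\sum_{k=1}^m\big(E_k(\hat f)-E_k(f)\big)^2\right]\ \ge\ (1-\beta)\left(1-8C\sqrt{\frac{\ln n}{m}}\right)\frac{\beta}{4n}.$$
*For hashing, the left-hand side equals $\beta/4n$.*

*Proof.* In Appendix A.1. □

When $\beta$ is small and $C=o(\sqrt{m/\ln n})$, hashing is therefore optimal even in its leading constant. The constant stretch available for one count [8, 9] does not extend to many metrics.

The reason is that each instance moves the $m$ metrics in its own direction, and these directions can be nearly orthogonal. Undoing the effect of one changed prediction then takes about $\sqrt{m/\ln n}$ other changes. A method that cannot afford these must let the effects accumulate.

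### 2.3 Upper Bound

Slightly above this threshold, the $\ell^2$ norm of the point masses can be replaced with their maximum.

**Theorem 2.** *Take any $\mathcal D$, any $m$ rate metrics and any $\delta\in(0,1/2]$, and let $L:=\ln(mn/\delta)$. There is an unbiased derandomizer of stretch $O(\sqrt m\,L^7)$ such that, for each $f$, with probability at least $1-\delta$, for all $k\in[m]$:*
$$\big|E_k(\hat f)-E_k(f)\big|\le O(\sqrt m\,L^6)\cdot\nu_k.$$

*Proof.* In Appendix A.5. □

The $\sqrt m$ in this error bound is needed whatever the churn, by a standard example. For $m\le n$ a power of two, let $nc_k(x)$ be a Hadamard matrix on $m$ instances, and zero elsewhere. If $f\equiv1/2$, then by orthogonality every $\hat f$ has error at least $\sqrt m/2n$ on some metric.

Together, the two theorems describe the whole trade-off. For uniform $\mathcal D$, let $C^*(\epsilon)$ be the infimum of those $C$ for which every $m$ metrics with $\mathcal X_k=\mathcal X$ admit a derandomizer of stretch $C$ satisfying $\mathbb E\max_k(E_k(\hat f)-E_k(f))^2\le\epsilon^2$ for all $f$.

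**Corollary 1.** *There is an absolute constant $c$ such that, if $n\ge2$ and $c\sqrt m\ln^6(mn)/n\le\epsilon<1/\sqrt{32n}$, then:*
$$\frac1{16}\sqrt{\frac m{\ln n}}\ \le\ C^*(\epsilon)\ \le\ c\sqrt m\,\ln^7(mn).$$

*Proof.* Use Theorem 1 with $\beta=1/2$, and Theorem 2 with $\delta=1/n^2$, noting that errors never exceed $1$. □

Up to logarithms, improving on hashing's worst case by a factor of three costs as much churn as achieving the best possible accuracy.

To compare with [10], restrict $f$ to the values $0$ and $1/2$. An unbiased derandomizer then assigns signs to a changing set of vectors from a fixed universe. Ours keeps discrepancy $\tilde O(\sqrt m)$ with $\tilde O(\sqrt m)$ expected sign changes per update, instead of $\tilde O(m)$, and needs no memory. Their algorithm, unlike ours, tolerates adaptively chosen updates and loses no logarithms in the discrepancy.

## 3 Staged Rounding

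The core of Theorem 2 concerns at most $n$ nonzero vectors $a_x\in[-1,1]^m$, each recording the effect of one instance on the metrics, and a classifier with all $f_x\in[0,2/3]$. We will turn $f$ into a *nearly* deterministic $y$ with $\sum_xa_xy_x\approx\sum_xa_xf_x$, and then hash $y$.

### 3.1 Two Obstacles

We begin informally. A natural plan is to round the instances in ever smaller batches, tilting each batch's probabilities to cancel the previous batch's error. Similar negative feedback drives the self-balancing walk of Alweiss et al. [11].

The first obstacle is that corrections cascade. One flipped prediction is corrected by $\sqrt m$ flips, whose combined effect is $m^{1/4}$ times as large. These are corrected by $m^{3/4}$ flips, and so on towards $m$. We stop this by replacing each threshold with a narrow ramp, so that a small change causes many small movements instead of a few full flips.

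The second obstacle is that a long vector is expensive to cancel using short ones. Influential instances must therefore be postponed to later batches. Which instances are influential depends on $f$, so the schedule must itself be stable.

### 3.2 The Schedule

Let $\Lambda:=C_0\ln(mn/\delta)$ for a sufficiently large absolute constant $C_0$, and set:
$$K:=\Lambda^3,\qquad \sigma^2:=\Lambda^5m,\qquad\gamma:=1/\Lambda,\qquad w(t):=(1-1/K)(1+t)^{\gamma-1}.$$
Let $J\le\Lambda$ be the least positive integer with $K^J\ge n$, and let $u_j:=K^{j-J-1}$ for $j\in[J+1]$.

Start with $\alpha_{x1}:=1$. For $j=1,\dots,J$, let $M_j$ be the unique positive definite fixed point (see Lemma 1) of
$$T_j(M):=\sigma^2I+\sum_xf_x\alpha_{xj}\,w\!\left(a_x^\top M^{-1}a_x/u_j\right)a_xa_x^\top,$$
and define:
$$h_{xj}:=a_x^\top M_j^{-1}a_x,\quad t_{xj}:=\frac{h_{xj}}{u_j},\quad w_{xj}:=w(t_{xj}),\quad q_{xj}:=\alpha_{xj}w_{xj},\quad\alpha_{x,j+1}:=\alpha_{xj}-q_{xj}.$$

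Roughly, $x$ is still waiting at stage $j$ with probability $\alpha_{xj}$, and is rounded there with probability $q_{xj}$. It tends to be postponed if its leverage $h_{xj}$ exceeds $u_j$. The matrix $M_j$ is a regularized robust scatter estimate in the sense of Maronna [12]. Controlling leverage by downweighting a few vectors, and using a power weight to obtain a contraction, are ideas from row sampling [13, 14].

### 3.3 The Stages

The seed consists of independent uniform $V_x,U_{xj}\in[0,1]$. We use $V_x$ to assign $x$ softly to a stage. Let $S_{x1}:=1$ and, for $j\in[J]$:
$$S_{x,j+1}:=\mathrm{clip}_{[0,1]}\!\left(1-\frac{V_x/\alpha_{x,j+1}-1}{u_j}\right),\qquad\mu_{xj}:=S_{xj}-S_{x,j+1},\qquad \mu_{x,J+1}:=S_{x,J+1},$$
where $\mathrm{clip}$ projects onto the indicated interval. We use $U_{xj}$ to flip a soft coin:
$$\phi(p,\eta,U):=\mathrm{clip}_{[0,1]}\!\left(\frac12+\frac{1-U/p}{2\eta}\right),\qquad\phi(0,\eta,U):=0.$$

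Starting from $r_0:=0$, stage $j\in[J]$ has three steps.

1. **Find a correction.** Let $H_j:=\sigma^2I+\sum_x\mu_{xj}f_xa_xa_x^\top$ and $\lambda_j:=H_j^{-1}r_{j-1}$.
2. **Tilt.** Let $\theta_{xj}:=\mathrm{clip}_{[-1/4,1/4]}(-\langle a_x,\lambda_j\rangle)$ and $p_{xj}:=f_x(1+\theta_{xj})$.
3. **Round.** Let $\eta_{xj}:=12h_{xj}$ and $Y_{xj}:=\phi(p_{xj},\eta_{xj},U_{xj})$. Record the new error $r_j:=\sum_x\mu_{xj}(Y_{xj}-p_{xj})a_x$.

With $Y_{x,J+1}:=f_x$, the output is $y_x:=\sum_{j=1}^{J+1}\mu_{xj}Y_{xj}$. Below, $\lesssim$ hides absolute constants.

**Theorem 3.** *Let $\zeta:=e^{-\Lambda/2}$. For all $f,g$ with entries in $[0,2/3]$, the output $y=y(f)$ has entries in $[0,1]$, and:*

*(i) with probability at least $1-\zeta$, both $\|\sum_x(y_x-f_x)a_x\|_\infty\lesssim\Lambda^6\sqrt m$ and $\sum_xy_x(1-y_x)\lesssim\Lambda^5m$;*

*(ii) $|\mathbb Ey_x-f_x|\le\zeta f_x$ for every $x$;*

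*(iii) $\mathbb E\|y(f)-y(g)\|_1\lesssim\Lambda^7\sqrt m\,\|f-g\|_1$.*

*Proof.* In Appendices A.2–A.4. □

By (i), so little randomness remains in $y$ that hashing it is accurate.

## 4 Conclusions and Future Work

Hashing is less accurate than it could be on any one classifier, but once classifiers can change, this inaccuracy buys stability. In the worst case, doing substantially better requires amplifying churn by about $\sqrt m$, and that much is enough for nearly optimal accuracy.

Our upper bound is an existence result, with logarithmic factors too large for practice. It would be interesting to know whether stretch $O(\sqrt m)$ and error $O(\sqrt m)\nu_k$ are simultaneously achievable. Our lower bound uses updates that affect one instance, and the price may be lower if only large updates matter. Finally, we have not tried to combine stability across classifiers with orderliness across instances.

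## A Proofs

### A.1 Lower Bound

We will test the error against a vector built from each instance's response to its own probability. The second-moment calculation for this vector is a form of the discrete Skorokhod isometry [15].

*Proof of Theorem 1.* Let $\kappa:=2\sqrt{(\ln n)/m}$. By Hoeffding's inequality, two columns of a uniformly random $A\in\{\pm1\}^{m\times n}$ have inner product exceeding $\kappa m$ in magnitude with probability at most $2/n^2$. By a union bound, we can fix an $A$ whose normalized columns $e_1,\dots,e_n$ satisfy $|\langle e_i,e_j\rangle|\le\kappa$ for all $i\ne j$.

Let metric $k$ be the misclassification rate when $x$ has label $(1-A_{kx})/2$. Then $c_k(x)=A_{kx}/n$, and the claim about hashing follows from Section 2.1. The quantity to be bounded is $\mathbb E\|r\|^2/n^2$, where $r:=\sum_j(\hat f_j-f_j)e_j$.

Write $f=s/2$, with the $s_i$ independent Bernoulli$(\beta)$ variables, and let $\chi_i:=s_i-\beta$ and $v:=\beta(1-\beta)$. For a function $F$ of $s$ and the seed, let $\partial_iF:=F|_{s_i=1}-F|_{s_i=0}$, so that $\mathbb E[\chi_iF]=v\,\mathbb E[\partial_iF]$. Changing $s_i$ moves one entry of $f$ by $1/2$, so the stretch assumption gives:
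$$\mathcal I:=\sum_{i\ne j}\mathbb E|\partial_i\hat f_j|\le nC/2.$$

The number $d_i:=\partial_i(\hat f_i-f_i)=\partial_i\hat f_i-1/2$ satisfies $|d_i|\ge1/2$, and does not depend on $s_i$. Let $\tau_i:=\mathrm{sign}(d_i)/2$ and $r':=\sum_i\chi_i\tau_ie_i$. Then:
$$\mathbb E\langle r,r'\rangle=v\sum_i\mathbb E\Big[\tau_id_i+\tau_i\sum_{j\neq i}\langle e_i,e_j\rangle\,\partial_i\hat f_j\Big]\ge v\Big(\frac n4-\frac{\kappa\mathcal I}2\Big).$$

For $i\ne j$, since $\tau_i$ does not depend on $s_i$, nor $\tau_j$ on $s_j$:
$$\mathbb E[\chi_i\chi_j\tau_i\tau_j]=v^2\,\mathbb E[(\partial_j\tau_i)(\partial_i\tau_j)].$$
Here $|\partial_i\tau_j|\le1$. If $\tau_i$ changes, then $d_i$ changes by at least $1$, so $|\partial_j\tau_i|\le|\partial_i\partial_j\hat f_i|$. Since $v\le\min\{\beta,1-\beta\}$, it follows that $v\,\mathbb E|\partial_j\tau_i|\le\mathbb E|\partial_j\hat f_i|$. Hence $\mathbb E\|r'\|^2\le v(n/4+\kappa\mathcal I)$, and:
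$$\mathbb E\|r\|^2\ge2\,\mathbb E\langle r,r'\rangle-\mathbb E\|r'\|^2\ge v\Big(\frac n4-2\kappa\mathcal I\Big)\ge\frac{vn}4(1-4\kappa C).\qquad\square$$

### A.2 The Schedule

From now on we drop subscripts when they are clear, and freely use that $C_0$ is large. Define:
$$b_{xj}:=f_x\alpha_{xj},\qquad B_j:=\sum_xb_{xj},\qquad\pi_{xj}:=f_xq_{xj}h_{xj},\qquad\bar a_{xj}:=M_j^{-1/2}a_x/\sqrt{h_{xj}}.$$
The $\bar a_{xj}$ are unit vectors. The fixed point equation gives $\sum_x\pi_{xj}\bar a_{xj}\bar a_{xj}^\top\preceq I$, so $\sum_x\pi_{xj}\le m$.

We have $0<h_{xj}\le m/\sigma^2=\Lambda^{-5}$, and $1+t_{xj}\le1+Kn\le e^\Lambda$. Also $u_j\le\Lambda^{-3}$ for $j\le J$. Therefore:
$$1-\frac1K\le(1+t_{xj})w_{xj}\le e,\qquad q_{xj}h_{xj}\le e\,u_j,\qquad w_{xj}\ge\frac{u_j}{2(u_j+h_{xj})}\ge2u_j.\tag{2}$$

**Lemma 1.** *Each $T_j$ has a unique positive definite fixed point. For $j<J$, we have $M_{j+1}\succeq M_j/K$ and $t_{x,j+1}\le t_{xj}$. For $j\le J+1$, we have $u_jB_j\lesssim\Lambda^4m$.*

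*Proof.* The map $T_j$ is bounded, continuous and order-preserving, and $T_j(\sigma^2I)\succeq\sigma^2I$. Its iterates from $\sigma^2I$ therefore increase to a fixed point.

For $c\ge1$, we have $T_j(cM)\preceq c^{1-\gamma}T_j(M)$. Suppose that $M$ is a fixed point and $0\prec M'\preceq T_j(M')$, and let $c\ge1$ be minimal with $M'\preceq cM$. Then $M'\preceq T_j(cM)\preceq c^{1-\gamma}M$, which forces $c=1$. So $M'\preceq M$, and in particular the fixed point is unique.

Since $\alpha_{x,j+1}\ge\alpha_{xj}/K$ and $u_{j+1}=Ku_j$:
$$T_{j+1}(M_j/K)=\sigma^2I+\sum_xb_{x,j+1}w_{xj}a_xa_x^\top\succeq M_j/K.$$
The same comparison gives $M_{j+1}\succeq M_j/K$, and hence $t_{x,j+1}\le t_{xj}$.

Finally, (2) gives $1-w\le1/K+tw$, so $B_{j+1}\le B_j/K+m/u_j$. Equivalently, $u_{j+1}B_{j+1}\le u_jB_j+Km$. As $u_1B_1\le1$, we obtain $u_jB_j\le1+JKm$. □

We will use the following fact twice. Suppose that $\pi_x\ge0$ and $\sum_x\pi_x\bar a_x\bar a_x^\top\preceq cI$ for unit vectors $\bar a_x$. Then for every symmetric $Z$ and all scalars $z_x$:
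$$\sum_x\pi_x(\bar a_x^\top Z\bar a_x)^2\le c\|Z\|_F^2,\qquad\Big\|\sum_x\pi_xz_x\bar a_x\bar a_x^\top\Big\|_F^2\le c\sum_x\pi_xz_x^2.\tag{3}$$
The first inequality follows from $(\bar a^\top Z\bar a)^2\le\|Z\bar a\|^2$, and the second is its adjoint.

Fix an instance $i$, and let a dot denote $\partial/\partial f_i$. Define $\varepsilon_{xj}:=\dot\alpha_{xj}/\alpha_{xj}$ and $z_{xj}:=-\dot h_{xj}/h_{xj}$, as well as:
$$N_1:=0,\qquad N_{j+1}^2:=\sum_xb_{x,j+1}(1+t_{xj})\,\varepsilon_{x,j+1}^2.$$

**Lemma 2.** *The schedule is continuously differentiable in $f$. Moreover, $N_j^2\le u_j$ for $j\le J+1$, and $\sum_x\pi_{xj}z_{xj}^2\le16\Lambda^2u_j^2$ for $j\le J$.*

*Proof.* We induct on $j$, writing $\|z\|_\pi^2:=\sum_x\pi_{xj}z_x^2$. Let $\psi_x:=(1-\gamma)t_{xj}/(1+t_{xj})$. Bernoulli's inequality gives $\psi_x\le1-w_{xj}$.

Parametrize a perturbation of $M_j$ as $M_j^{1/2}ZM_j^{1/2}$. In these coordinates, the derivative of $T_j$ at $M_j$ is
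$$Z\mapsto\sum_x\pi_x\psi_x(\bar a_x^\top Z\bar a_x)\,\bar a_x\bar a_x^\top.$$
By (3), this map shrinks Frobenius norms by a factor of at least $1-\gamma$. The implicit function theorem and uniqueness now give continuous differentiability.

Take $Z:=M_j^{-1/2}\dot M_jM_j^{-1/2}$. Then $z_x=\bar a_x^\top Z\bar a_x$ and $\dot w_x=w_x\psi_xz_x$, and differentiating the fixed point equation gives:
$$Z=q_ih_i\,\bar a_i\bar a_i^\top+\sum_x\pi_x(\varepsilon_x+\psi_xz_x)\,\bar a_x\bar a_x^\top.$$
Because $t_{xj}$ is nonincreasing in $j$ (and $\varepsilon_{x1}=0$), we have $\|\varepsilon\|_\pi^2\le u_jN_j^2\le u_j^2$. By (2) and (3), $\|Z\|_F\le(e+1)u_j+(1-\gamma)\|Z\|_F$. Thus $\|z\|_\pi\le\|Z\|_F\le4\Lambda u_j$.

Next, $\varepsilon_{x,j+1}=\varepsilon_{xj}-w\psi z/(1-w)$. We apply the triangle inequality, and then $\psi\le1-w$ and $(1+t)\psi\le t$:
$$N_{j+1}\le N_j+\Big(\sum_x\frac{b(1+t)w^2\psi^2z^2}{1-w}\Big)^{1/2}\le N_j+\Big(\sum_xbtwz^2\Big)^{1/2}=N_j+\frac{\|z\|_\pi}{\sqrt{u_j}}.$$
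This is at most $(1+4\Lambda)\sqrt{u_j}\le\sqrt{u_{j+1}}$. □

### A.3 Accuracy

We use three standard tail bounds for sums of independent terms.

- **Chernoff.** If the terms lie in $[0,1]$ and have total mean at most $B$, then the sum is at most $2B+\Lambda$, except with probability $e^{-\Lambda}$.
- **Bernstein.** If the terms are centered, bounded by $b$, and have total variance at most $s^2$, then the sum has magnitude $\lesssim s\sqrt\Lambda+b\Lambda$, except with probability $2e^{-\Lambda}$.
- **Matrix Bernstein** [16]. If the terms are $m\times m$ matrices between $0$ and $bI$, with total mean at most $2I$, then the sum is within $1/4$ of its mean in operator norm, except with probability $2me^{-c/b}$, for an absolute $c>0$.

**The assignments.** By (2), $u_j\alpha_{xj}\le q_{xj}/2$. Hence $S_{xj}=1$ wherever $S_{x,j+1}>0$, so the $\mu_{xj}$ are nonnegative and sum to one. This shows that $y_x\in[0,1]$. For $j\le J$, we also see that $\mu_{xj}=1$ when $V_x\in[\alpha_{xj}-q_{xj}/2,\alpha_{xj}]$, and that $\mu_{xj}=0$ unless $V_x$ lies in
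$$I_{xj}:=[\alpha_{x,j+1},\ \alpha_{xj}+q_{xj}/2].$$
In particular, $q_{xj}/2\le\mathbb E\mu_{xj}\le3q_{xj}/2$.

Let $H_j^+:=\sigma^2I+\sum_x\mathbf 1\{V_x\in I_{xj}\}f_xa_xa_x^\top$. Then $\mathbb EH_j\succeq M_j/2$ and $\mathbb EH_j^+\preceq3M_j/2$. After conjugating by $M_j^{-1/2}$, each random summand has norm at most $\Lambda^{-5}$. By matrix Bernstein, there is an event $G$, determined by $V$ and having probability at least $1-e^{-\Lambda^4}$, on which the following holds for all $j\le J$ with $\rho=1$:
$$M_j/(4\rho)\preceq H_j\preceq H_j^+\preceq4\rho M_j.\tag{4}$$
All of these matrices lie between $\sigma^2I$ and $2n\sigma^2I$. So (4) always holds if we define $\rho:=1$ on $G$ and $\rho:=n$ off $G$. By Lemma 1, it implies $H_{j-1}\preceq16\rho^2KH_j$.

**The coins.** Let $\mathcal F_j$ be generated by $V$ and the coins of the stages before $j$. Since $p\le5/6$ and $\eta\le1/5$, the ramp $|U-p|<p\eta$ lies within $[0,1]$ and has probability $2p\eta$. Given $\mathcal F_j$, the $Y_{xj}$ are independent, with mean $p$, variance at most $p$, and $\mathbb E[Y(1-Y)]\le p\eta/2$. Therefore:
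$$\mathbb E[r_j\mid\mathcal F_j]=0,\qquad\mathbb E[r_jr_j^\top\mid\mathcal F_j]\preceq2H_j.\tag{5}$$

*Proof of Theorem 3(i) and (ii).* On $G$, apply Bernstein's inequality to the coins of one stage at a time, using (5), $H_{j-1}\preceq16KH_j$ and $H_j\succeq\sigma^2I$:

| Quantity | Total variance | Bound on each term | Resulting bound |
|---|---|---|---|
| $\langle a_x,\lambda_j\rangle$ | $\le32Km/\sigma^2$ | $m/\sigma^2$ | $\lesssim\Lambda^{-1/2}$ |
| an entry of $\sigma^2\lambda_j$ | $\le32K\sigma^2$ | $\sqrt m$ | $\lesssim\Lambda^{9/2}\sqrt m$ |
| an entry of $r_J$ | $\le8(\sigma^2+B_J)\lesssim\Lambda^7m$ | $1$ | $\lesssim\Lambda^4\sqrt m$ |

By the first row, no $\theta_{xj}$ is clipped. Hence $\sum_x\mu_{xj}f_x\theta_{xj}a_x=-(H_j-\sigma^2I)\lambda_j=\sigma^2\lambda_j-r_{j-1}$, and the errors telescope:
$$\sum_x(y_x-f_x)a_x=\sum_{j=1}^J\big(r_j-r_{j-1}+\sigma^2\lambda_j\big)=r_J+\sum_{j=1}^J\sigma^2\lambda_j.$$
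The other two rows give the first bound in (i).

For the second, $y_x\ge\mu_{xj}Y_{xj}$ implies that:
$$y_x(1-y_x)\le\sum_{j=1}^{J+1}\mu_{xj}Y_{xj}(1-\mu_{xj}Y_{xj}).$$
Let $j\le J$. Since $1-\mu Y\le(1-Y)+(1-\mu)$, the $j$th term has mean, given $\mathcal F_j$, at most
$$f_x\big(\mu_{xj}\eta_{xj}+\mathbf 1\{0<\mu_{xj}<1\}\big).$$
This lies in $[0,1]$ and depends only on $V_x$. Its expectations sum over $x$ to $\lesssim\sum_x\pi_{xj}+u_jB_j\lesssim\Lambda^4m$. The Chernoff bound, applied first to $V$ and then to the coins, shows that stage $j$ contributes $\lesssim\Lambda^4m$. The same bound holds for $j=J+1$, where the terms are independent with total mean at most $2B_{J+1}\lesssim\Lambda^4m$. Summing over $j$ gives the claim.

The total failure probability above is $\lesssim(n+m)Je^{-\Lambda}$, and hence at most $\zeta/n$. This proves (i).

For (ii), note that $\mathbb E[\lambda_j\mid V]=0$ by (5), so:
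$$\mathbb Ey_x-f_x=f_x\,\mathbb E\sum_{j=1}^J\mu_{xj}\big(\theta_{xj}+\langle a_x,\lambda_j\rangle\big).$$
The sum vanishes unless clipping occurs, which has probability at most $\zeta/n$. Its magnitude is always at most $\max_j|\langle a_x,\lambda_j\rangle|\le nm/\sigma^2\le n$. □

### A.4 Stretch

For almost every seed, all quantities in Section 3.3 are Lipschitz functions of $f$. By moving one coordinate at a time and integrating, Theorem 3(iii) reduces to showing that $\mathbb E\|\dot y\|_1\lesssim\Lambda^7\sqrt m$ for almost every $f_i\in(0,2/3)$, with the other coordinates fixed arbitrarily.

At any fixed $f$, the probability that some $V_x$ or $U_{xj}$ is at the endpoint of a ramp is zero. By Fubini's theorem we may thus use the chain rule, together with $|\dot\theta_{xj}|\le|\langle a_x,\dot\lambda_j\rangle|$. Instances with $f_x=0$ contribute nothing, and are omitted.

Write $\|r\|_{(j)}:=\|M_j^{-1/2}r\|$, so that $\|a_x\|_{(j)}^2=h_{xj}$. Define the following functions of $V$:
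$$P_j^2:=\sum_xf_xh_{xj}\dot\mu_{xj}^2,\qquad Q_j^2:=\sum_x\mu_{xj}f_xh_{xj}z_{xj}^2,\qquad W_j:=P_j+Q_j+\mu_{ij}\sqrt{h_{ij}}.$$
The three parts of $W_j$ measure the disturbance entering stage $j$ from the assignments, the ramp widths, and instance $i$ itself. The change in the correction is measured by $D_j:=\|H_j^{1/2}\dot\lambda_j\|$, which satisfies:
$$\sum_x\mu_{xj}f_x\dot\theta_{xj}^2\le D_j^2.\tag{6}$$

**Lemma 3.** *For $j\le J$, $\mathbb EW_j^2\lesssim Ku_j$. For $j\le J+1$, $\sum_xf_x\mathbb E|\dot\mu_{xj}|\lesssim\Lambda^2\sqrt m$.*

*Proof.* We have $\dot S_{x1}=0$. For $j\ge2$, $\dot S_{xj}$ vanishes outside an event of probability $u_{j-1}\alpha_{xj}$, on which $|\dot S_{xj}|\le2|\varepsilon_{xj}|/u_{j-1}$. Hence, by Lemmas 1 and 2:
$$\sum_xf_x\mathbb E|\dot S_{xj}|\le2\sum_xb_{xj}|\varepsilon_{xj}|\le2\sqrt{B_j}\,N_j\lesssim\Lambda^2\sqrt m,$$
which gives the second claim.

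Likewise, $\mathbb E\dot S_{xj}^2\le4\alpha_{xj}\varepsilon_{xj}^2/u_{j-1}$. Using $h_{xj}=u_jt_{xj}$ and $t_{xj}\le t_{x,j-1}$, we get $\mathbb EP_j^2\le8(KN_j^2+N_{j+1}^2)\le16Ku_j$. Lemma 2 gives $\mathbb EQ_j^2\le24\Lambda^2u_j^2\le u_j$, and (2) gives $\mathbb E[\mu_{ij}^2h_{ij}]\lesssim u_j$. □

The next lemma shows that corrections do not cascade.

**Lemma 4.** *With $W:=\sum_{j=1}^JW_j/\sqrt{u_j}$, for every $j\le J$:*
$$\mathbb E[D_j\mid V]\lesssim\rho^{(J+5)/2}\sqrt{Ku_j}\;W.$$

*Proof.* Write $\phi_p$ and $\phi_\eta$ for the partial derivatives of the soft coin. Both vanish off the ramp. On it, $\phi_p=U/(2\eta p^2)\in[0,1/(\eta p)]$ and $|\eta\phi_\eta|\le1/2$. Integrating over $U$:
$$\mathbb E\phi_p=1,\qquad\mathbb E\phi_p^2\le\frac2{\eta p},\qquad\mathbb E[\eta\phi_\eta]=0,\qquad\mathbb E(\eta\phi_\eta)^2\le\mathbb E|\eta\phi_\eta|\le p\eta.\tag{7}$$
Since $\dot p_x=f_x\dot\theta_x+\mathbf 1\{x=i\}(1+\theta_i)$ and $\dot\eta=-z\eta$:
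$$\dot r_j=\sum_x\dot\mu\,(Y-p)\,a_x-\sum_x\mu z\,\eta\phi_\eta\,a_x+\mu_i(1+\theta_i)(\phi_p-1)\,a_i+\sum_x\mu f\dot\theta\,(\phi_p-1)\,a_x.$$
Given $\mathcal F_j$, each sum has independent centered terms. By second moments, the first two sums have expected $\|\cdot\|_{(j)}$ norms at most $2P_j$ and $Q_j$. Since $\mathbb E|\phi_p-1|\le2$, the third term has expected norm at most $3\mu_i\sqrt{h_i}$. Using $\eta=12h$, $p\ge3f/4$ and (6), the last sum has second moment at most:
$$\sum_x\mu^2f^2\dot\theta^2\,\frac{2h}{\eta p}\le\frac29\sum_x\mu f\dot\theta^2\le\frac{D_j^2}4.$$
Writing $d_j:=\mathbb E[D_j\mid V]$, we conclude that:
$$\mathbb E\big[\|\dot r_j\|_{(j)}\mid V\big]\le3W_j+d_j/2.\tag{8}$$

Now $d_1=0$, and $\dot\lambda_j=H_j^{-1}(\dot r_{j-1}-\dot H_jH_j^{-1}r_{j-1})$ for $j\ge2$. Let $R_j:=H_j^{-1/2}\dot H_jH_j^{-1/2}$. By (4) and Lemma 1:
$$D_j\le2\sqrt{\rho K}\,\|\dot r_{j-1}\|_{(j-1)}+\|R_jH_j^{-1/2}r_{j-1}\|.\tag{9}$$
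Given $V$, the matrix $R_j$ is fixed, and by (5) the second moment matrix of $H_j^{-1/2}r_{j-1}$ is at most $32\rho^2KI$. The last term of (9) therefore has conditional mean $\lesssim\rho\sqrt K\|R_j\|_F$.

To bound this, note that $\dot H_j=\mu_{ij}a_ia_i^\top+\sum_xf_x\dot\mu_{xj}a_xa_x^\top$, and that $\dot\mu_{xj}=0$ unless $V_x\in I_{xj}$. By (4), we may apply (3) with the weights $\mathbf 1\{V_x\in I_{xj}\}f_xh_{xj}$ and $c=4\rho$:
$$\|R_j\|_F\le4\rho\,\|M_j^{-1/2}\dot H_jM_j^{-1/2}\|_F\le4\rho\big(\mu_{ij}h_{ij}+2\sqrt\rho\,P_j\big)\lesssim\rho^{3/2}W_j.$$

Substitute this and (8) into (9), and divide by $\sqrt{u_j}=\sqrt{Ku_{j-1}}$:
$$\frac{d_j}{\sqrt{u_j}}\le\sqrt\rho\,\frac{d_{j-1}}{\sqrt{u_{j-1}}}+O\big(\rho^{5/2}\sqrt K\big)\left(\frac{W_{j-1}}{\sqrt{u_{j-1}}}+\frac{W_j}{\sqrt{u_j}}\right).$$
Unrolling this recursion proves the lemma. □

*Proof of Theorem 3(iii).* By Lemma 3, $(\mathbb EW^2)^{1/2}\lesssim J\sqrt K$. Splitting according to whether $G$ occurs:
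$$\mathbb E\Big[\rho^{J+5}\sum_x\mu_{xj}f_x\Big]\le2B_j+n^{J+6}e^{-\Lambda^4}\le2B_j+1.$$
By (6), Lemma 4, two applications of Cauchy–Schwarz, and Lemma 1:
$$\mathbb E\sum_x\mu_{xj}f_x|\dot\theta_{xj}|\le\mathbb E\Big[\Big(\sum_x\mu_{xj}f_x\Big)^{1/2}d_j\Big]\lesssim JK\sqrt{u_j(B_j+1)}\lesssim\Lambda^6\sqrt m.\tag{10}$$

Differentiating the definition of $y$, and using (7) and $\sum_j\mu_{ij}=1$:
$$\mathbb E\|\dot y\|_1\lesssim1+\sum_{j=1}^{J+1}\sum_xf_x\mathbb E|\dot\mu_{xj}|+\sum_{j=1}^J\mathbb E\sum_x\mu_{xj}f_x|\dot\theta_{xj}|+\sum_{j=1}^J\sum_x\pi_{xj}|z_{xj}|.$$
The first double sum is $\lesssim\Lambda^3\sqrt m$ by Lemma 3, and the second is $\lesssim\Lambda^7\sqrt m$ by (10). In the third, $\sum_x\pi_{xj}|z_{xj}|\le4\Lambda u_j\sqrt m\le\sqrt m$ by Lemma 2 and Cauchy–Schwarz. □

### A.5 From Staged Rounding to a Derandomizer

*Proof of Theorem 2.* We first work with vectors $a_x\in[-1,1]^m$ and the unweighted $\ell^1$ distance. Instances with $a_x=0$ are simply hashed.

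**Step 1: remove the bias and hash.** For $f$ with entries in $[0,2/3]$, let:
$$y':=(1-2\zeta)\,y+\big(f-(1-2\zeta)\,\mathbb Ey\big).$$
By Theorem 3(ii), entry $x$ of the second summand lies in $[0,3\zeta f_x]\subseteq[0,2\zeta]$. So $y'_x\in[0,1]$, $\mathbb Ey'=f$ and $\|y'-y\|_\infty\le2\zeta$. By Jensen's inequality, $y'$ also satisfies Theorem 3(iii).

Let $\mathcal R(f)_x:=\mathbf 1\{U'_x<y'_x\}$, for fresh independent uniform $U'_x$. Then $\mathcal R$ is unbiased, vanishes wherever $f$ does, and has stretch $\lesssim\Lambda^7\sqrt m$. On the event of Theorem 3(i), this last rounding has total variance $\lesssim\Lambda^5m$, so by Bernstein's inequality it adds error $\lesssim\Lambda^3\sqrt m$ to each coordinate. Hence, with probability at least $1-2\zeta$:
$$\Big\|\sum_x(\mathcal R(f)_x-f_x)a_x\Big\|_\infty\lesssim\Lambda^6\sqrt m.\tag{11}$$

**Step 2: allow all probabilities.** We separate small from large entries using random cutoffs, as in [7]. Draw independent $\omega_x$ uniformly from $[1/3,2/3]$. For $f$ with entries in $[0,1]$, let $f_x^+:=f_x\mathbf 1\{f_x\le\omega_x\}$ and $f_x^-:=(1-f_x)\mathbf 1\{f_x>\omega_x\}$, both of which lie in $[0,2/3]$. Output:
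$$\hat f_x:=\mathcal R(f^+)_x+\mathbf 1\{f_x>\omega_x\}-\mathcal R(f^-)_x.$$
This is binary and unbiased, and satisfies a bound of the form (11) with probability at least $1-4\zeta$. The cutoff separates $f_x$ from $g_x$ with probability at most $3|f_x-g_x|$. Thus $\mathbb E\|f^\pm-g^\pm\|_1\le4\|f-g\|_1$, and the stretch remains $\lesssim\Lambda^7\sqrt m$.

**Step 3: allow unequal masses.** For each integer $s\ge0$, let class $s$ contain the instances with $2^{-s-1}<\mathcal D(x)\le2^{-s}$. Apply Step 2 to each nonempty class separately, taking the $k$th entry of $a_x$ to be $2^s\mathcal D(\mathcal X_k)c_k(x)$. By (1), this lies in $[-1,1]$. Masses within a class differ by at most a factor of two, so the stretch in the sense of Definition 1 is $\lesssim\Lambda^7\sqrt m$.

With probability at least $1-4n\zeta\ge1-\delta$, every class satisfies its error bound. Let $s_k$ be the smallest index of a class meeting $\mathcal X_k$, so that $2^{-s_k}\le2\nu_k\mathcal D(\mathcal X_k)$. Then:
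$$\big|E_k(\hat f)-E_k(f)\big|\lesssim\sum_{s\ge s_k}\frac{2^{-s}}{\mathcal D(\mathcal X_k)}\,\Lambda^6\sqrt m\le4\nu_k\Lambda^6\sqrt m.$$
Since $\Lambda=C_0L$, the theorem follows. □
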